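# Feedback Transport of Measures with Nonconvex Control Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the steering of one probability measure to another through the continuity equation, using a Borel feedback with values in a compact control set that need not be convex. The dynamics are bounded and continuous, and weak solutions are not required to be unique. We prove that exact steering is possible whenever each point in the support of the target is reachable, in the given time, from each point in the support of the initial measure. This removes the convexity assumption from a theorem of Elamvazhuthi, Liu, Li and Osher. Under the same hypothesis, the Benamou-Brenier and Kantorovich infima agree for every bounded continuous running cost. If the measures only admit a coupling by reachable pairs, a feedback still transports all but an arbitrarily small part of the mass. A smooth system with two control values shows that this loss can be unavoidable.**

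## I. INTRODUCTION

A population of agents obeying $\dot x=f(x,v)$, $v\in U$, can be moved in two ways. One can give each agent its own open-loop control, or broadcast a single feedback law $u(t,x)$. The first description underlies the Kantorovich formulation of optimal transport. The second leads to the continuity equation and the Benamou-Brenier formulation [1]. Controllability of this equation has been studied with Borel controls [6] and, for smooth positive densities, with controls that are smooth in space [4].

Elamvazhuthi, Liu, Li and Osher [8, Theorem III.6] proved that a Borel feedback exists for a smooth control-affine system on a compact manifold under two conditions: every point of $\operatorname{supp}\mu_T$ is reachable from every point of $\operatorname{supp}\mu_0$, and $U$ is compact and convex. Elamvazhuthi [7] later weakened the first condition to the existence of a coupling by reachable pairs, and proved the Benamou-Brenier formula for convex running costs. Both works use convexity as in [2]: when agents pass through the same point with different controls, the feedback is their average. Similarly, the Eulerian equivalence results of [5] either assume convexity or allow measure-valued feedbacks.

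We ask what happens when averaging is forbidden, as for a switched system with $U=\{-1,1\}$. Chattering approximates an averaged control, but it recovers the terminal measure only in the weak topology. Purification theorems such as [9] preserve finitely many integral criteria, whereas a terminal measure imposes infinitely many. We know of no earlier result for general nonconvex $U$ with both marginals prescribed.

**Contributions:** For bounded continuous $f$ and compact $U$, we prove the following.

1) The theorem of [8] holds without convexity. The system need not be control-affine or Lipschitz (Theorem III.6(b)).
2) Under the reachability hypothesis of [8], the Benamou-Brenier formula holds for bounded continuous running costs, with no convexity of the control set or of the cost (Corollary III.7).
3) Under the weaker coupling hypothesis of [7], a feedback transports all but an arbitrarily small part of the mass (Theorem III.6(a)). Exact transport can fail, even for a smooth control-affine system and bounded densities (Theorem IV.1).

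Thus the two reachability hypotheses, which give the same conclusion for convex $U$, give different conclusions in general.

Section II fixes the setting. Section III proves the positive results, and Section IV constructs the counterexample.

## II. PROBLEM FORMULATION

Let $T>0$, let $U$ be a compact metric space, and let $f:\mathbb R^d\times U\to\mathbb R^d$ be bounded and continuous. A *running cost* is a bounded continuous function $L$ on $[0,T]\times\mathbb R^d\times U$, which we normalize to be nonnegative.

A *trajectory* on a compact interval $I$ is a pair $\omega=(\gamma,v)$, with $\gamma$ Lipschitz and $v:I\to U$ measurable, such that

$$\dot\gamma(t)=f(\gamma(t),v(t))\quad\text{for a.e. }t\in I.\tag{II.1}$$

Trajectories form a Polish space under uniform convergence of $\gamma$ and convergence in measure of $v$. We fix a jointly Borel version of $(t,\omega)\mapsto v(t)$, and hence of $\dot\gamma(t)$. Unless stated otherwise, $I=[0,T]$. A pair $(x,y)$ is *reachable* if it equals $(\gamma(0),\gamma(T))$ for some trajectory.

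A *plan* is a Borel measure $\eta$ on trajectories with mass $|\eta|\le1$. We write $\eta_t$ for its image under $\gamma(t)$. Its *occupation measure* $K_\eta$ is the image of $dt\otimes\eta$ under $(t,\gamma(t),v(t))$, and $m_\eta$ is the marginal of $K_\eta$ in $z=(t,x)$. We write $\eta'\preceq\eta$ if $\eta'_t\le\eta_t$ at both endpoints $t$ of $I$.

**Definition II.1.** *A Borel map $u:[0,T]\times\mathbb R^d\to U$ **steers** $\nu_0$ to $\nu_T$ along a narrowly continuous curve $(\nu_t)$ of finite nonnegative measures if*

$$\int_0^T\!\!\int\big[\partial_t\varphi+\nabla\varphi\cdot f(x,u(t,x))\big]\,d\nu_t\,dt=\int\varphi(T,\cdot)\,d\nu_T-\int\varphi(0,\cdot)\,d\nu_0\tag{II.2}$$

*for all $\varphi\in C_c^\infty([0,T]\times\mathbb R^d)$. Its cost is $\int_0^T\!\int L(t,x,u(t,x))\,d\nu_t\,dt$.*

**Remark II.2.** This is the notion of solution used in [8], and it does not require uniqueness. To recover the setting of [8], embed the manifold in $\mathbb R^d$ and extend the vector fields smoothly with compact support. Trajectories that start on the manifold remain on it.

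We use two standard results.

- *Measurable selection* [11, Theorem 18.1]. If a Borel subset of a product of Polish spaces has nonempty sections almost everywhere for a finite measure on the first factor, then some Borel map selects from these sections almost everywhere. In particular, any measure of mass at most one that is concentrated on reachable pairs is the endpoint law of a plan.
- *Superposition* [1, Theorem 8.2.1]. A solution of (II.2) is the family of time marginals of a measure on integral curves of $f(x,u(t,x))$.

Until the end of Section III, we rescale $x$ so that $|f|\le1/2$. A *field* is a Borel function of $z$ with values in the closed ball of radius $1/2$ in $\mathbb R^d$. Disintegrate $dt\otimes\eta$ over $z=(t,\gamma(t))$ into probability measures $\eta^z$. Let $\bar V_\eta(z)$ and $\operatorname{var}_\eta(z)$ be the mean and variance of $\dot\gamma(t)$ under $\eta^z$. The *defect* of $\eta$ is

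$$D(\eta)=\int\operatorname{var}_\eta\,dm_\eta=\min_V\int|f(x,v)-V(t,x)|^2\,dK_\eta,\tag{II.3}$$

where the minimum is over fields. The defect is monotone in $K_\eta$ and additive over consecutive time intervals. Moreover, $D(\eta+\eta')\le D(\eta)+T|\eta'|$.

## III. CONTROLLABILITY

We will drive the defect to zero while nearly preserving both marginals. Variance functionals play a similar role in the Baire category method for single trajectories [3].

The **main idea** is to label the trajectories, keep a sparse random set of labels, and increase their weights. If neither endpoint reveals much about the label, the marginals hardly change. If an intermediate position reveals much more, the surviving streams rarely meet there, and the defect drops.

The first lemma makes this precise. Its estimate of the marginals is the soft covering argument of information theory [10]. In time integrals along a random trajectory, functions of $z$ are evaluated at $(t,\gamma(t))$. All random plans below take countably many values.

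**Lemma III.1.** *Let a random trajectory on $I$ have law $P$, and let $O$ be a finitely valued random variable on the same probability space. For each value $o$, let a number $p_o>0$, a Borel set $E_o\subset I\times\mathbb R^d$ and a field $V_o$ be given. Suppose that*

$$\mathbb P(O=o\mid\gamma(t))\le\varepsilon p_o\quad\text{at both endpoints }t\text{ of }I,\tag{III.1}$$

$$\sum_o p_o1_{E_o}\le\varepsilon.\tag{III.2}$$

*Then, for any field $\bar V$, there is a random plan $P'\preceq P$ with $\mathbb EP'\le P$, $\mathbb E|P'|\ge1-2\sqrt\varepsilon$, and*

$$\mathbb ED(P')\le\mathbb E\int_I\Big[1_{E_O}|\dot\gamma-V_O|^2+(1-1_{E_O})|\dot\gamma-\bar V|^2\Big]dt+\varepsilon|I|.$$

*Proof.* Let $P_o$ be the law of the trajectory restricted to the event $O=o$. Take independent Poisson variables $N_o$ with means $p_o$, and set $\tilde P=\sum_o(N_o/p_o)P_o$. Then $\mathbb E\tilde P=P$.

Call $o$ active at $z$ if $N_o>0$ and $z\in E_o$. Set $V(z)=V_o(z)$ if $o$ is the only active label at $z$, and $V(z)=\bar V(z)$ otherwise. For fixed $o$ and $z$, the event that another label is active is independent of $N_o$. By (III.2), it has probability at most $\varepsilon$. Outside this event, if $N_o>0$, then $V$ equals $V_o$ on $E_o$ and $\bar V$ off $E_o$. Using $V$ in (II.3) gives the defect bound for $\tilde P$.

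Let $\rho_0,\rho_1$ be the densities of the endpoint marginals of $\tilde P$ with respect to those of $P$. At almost every point, each has mean one and variance $\sum_o\mathbb P(O=o\mid\gamma(t))^2/p_o\le\varepsilon$. Obtain $P'$ by multiplying $\tilde P$ by $\min(1,1/\rho_0)\min(1,1/\rho_1)$, evaluated at the respective endpoints. Then $P'\preceq P$ and $P'\le\tilde P$. The mass removed is at most the sum of the integrals of $(\rho_0-1)^+$ and $(\rho_1-1)^+$, which has expectation at most $2\sqrt\varepsilon$. ∎

For the next two results, fix a probability plan $\eta$ and $\delta\in(0,1)$, and put

$$m=m_\eta,\qquad\bar V=\bar V_\eta,\qquad Z=\{\operatorname{var}_\eta\ge2\delta\}.$$

We first construct a label that is hidden from one endpoint. All agents use the same random numbers, and they time their switches so as to gather on thin stripes.

**Lemma III.2.** *Let $J\subset[0,T]$ be a compact interval and $\theta\in(0,1)$. There exist a random trajectory on $J$ with the same occupation measure and time marginals as $\eta|_J$, a finitely valued random variable $Y$ independent of its initial position, Borel sets $E_y\subset J\times\mathbb R^d$, and fields $V_y$, such that*

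$$\mathbb P(z\in E_Y)\le\theta\quad\text{for each fixed }z,\tag{III.3}$$

$$\mathbb E\int_J1_{E_Y}|\dot\gamma-V_Y|^2dt\le\theta,\tag{III.4}$$

$$\mathbb E\Big[\frac{\delta^2}2\int_J1_Z\,dt-\int_J1_{E_Y}|\dot\gamma-\bar V|^2dt\Big]^+\le\theta.\tag{III.5}$$

*The same holds with "terminal" in place of "initial".*

*Proof.* The last assertion follows by reversing time.

*Step 1. The trajectory.* Choose $\kappa>0$ with $\kappa\le\theta\delta/64$ and $\kappa^2T\le\theta/2$. Partition the ball of radius $1/2$ into $n$ Borel cells of diameter at most $\kappa$, and pick a point $w_c$ in cell $c$. Let $q(z)$ be the probability vector describing the cell of $\dot\gamma(t)$ under $\eta^z$. Choose a uniformly continuous map $\tilde q$ into probability vectors with

$$\int|q-\tilde q|_1\,dm\le\theta/(16n).$$

For $r\in[0,1)$, let $Q(q,r)$ be the least $c$ such that $q_1+\dots+q_c>r$. Define

$$\ell_{b,c}(x)=\frac{\langle x,w_b-w_c\rangle}{|w_b-w_c|^2}\quad\text{if }|w_b-w_c|\ge\delta/2,$$

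and $\ell_{b,c}=0$ otherwise.

Divide $J$ into $N$ steps $[t_k,t_{k+1}]$ of length $2\sigma$, where $0\le k<N$. We will let $N\to\infty$. Draw $\omega_{-1}$ from $\eta$, set $c_{-1}=1$, and independently draw independent uniform variables $\xi_k,\chi_k\in[0,1)$. Given $\omega_{k-1}$, put $x_k=\gamma_{k-1}(t_k)$ and

$$\begin{aligned}
\tilde c_k&=Q(\tilde q(t_k,x_k),\xi_k),&
\tau_k&=t_k+\sigma\operatorname{frac}\big(\chi_k-\ell_{c_{k-1},\tilde c_k}(x_k)/\sigma\big),\\
z_k&=(\tau_k,\gamma_{k-1}(\tau_k)),&
c_k&=Q(q(z_k),\xi_k).
\end{aligned}$$

Draw $\omega_k$ from $\eta^{z_k}$, conditioned on its velocity at $\tau_k$ lying in cell $c_k$. The random trajectory switches from $\omega_{k-1}$ to $\omega_k$ at time $\tau_k$.

Given the earlier steps and $\xi_k$, the time $\tau_k$ is uniform on $[t_k,t_k+\sigma)$. Hence $\tau_k$, $\xi_k$ and the earlier steps are independent. It follows that, given the earlier steps and $\tau_k$, the law of $\omega_k$ is $\eta^{z_k}$. By induction, each of $\omega_{k-1},\omega_k$ has law $\eta$ and is independent of $\tau_k$. The trajectory in use at any fixed time therefore has law $\eta$. This gives the required occupation measure and marginals.

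The same independence, together with continuity of translations in $L^1(dt\otimes\eta)$, gives

$$\sum_k\sum_{j=k-1}^{k}\mathbb E\int_{|t-\tau_k|\le3\sigma}|g(t,\omega_j)-g(\tau_k,\omega_j)|\,dt\longrightarrow0\tag{III.6}$$

for every bounded Borel $g$, extended by zero for $t\notin[0,T]$.

*Step 2. The label.* Round $\xi_k,\chi_k$ down to multiples $\hat\xi_k,\hat\chi_k$ of $1/N$, where $1/N\le\theta/8$. Let $Y$ be the list of rounded values. It is independent of $\omega_{-1}$.

For $k\ge1$ and $z=(t,x)$ with $t\in I_k:=(t_k+\sigma,t_{k+1})$, put

$$b=Q(\tilde q(z),\hat\xi_{k-1}),\qquad c=Q(\tilde q(z),\hat\xi_k),\qquad V_Y(z)=w_c.$$

Include $z$ in $E_Y$ if

$$\operatorname{dist}\big(\ell_{b,c}(x-(t-t_k)w_c)/\sigma-\hat\chi_k,\ \mathbb Z\big)\le\theta/4.$$

At other times, let $E_Y$ be empty and $V_Y=0$. For fixed $z$, the variable $\chi_k$ is independent of $(b,c)$, so (III.3) holds.

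*Step 3. Regular steps.* Call a step *regular* if $k\ge1$ and the following hold for every $t\in I_k$:

(i) $\tilde c_k=c_k$, and the pair $(b,c)$ computed at $(t,\gamma(t))$ is $(c_{k-1},c_k)$;

(ii) $|\gamma(t)-x_k-(\tau_k-t_k)w_{c_{k-1}}-(t-\tau_k)w_{c_k}|\le4\kappa\sigma$.

If (i) fails, then for $j=k-1$ or $j=k$ the number $\xi_j$ lies within $|q-\tilde q|_1(z_j)+o(1)$ of a partial sum of $q(z_j)$. The $o(1)$ is uniform, because $\tilde q$ is uniformly continuous. Since $\xi_j$ is independent of $z_j$,

$$\sigma\sum_k\mathbb P(\text{(i) fails})\le4n\int|q-\tilde q|_1dm+o(1)\le\theta/4+o(1).$$

If (ii) fails, then the velocity spends time at least $2\kappa\sigma$, during step $k$, outside the cell chosen at the latest switch. By (III.6), the expected total of such times tends to zero. Hence the number $N_*$ of irregular steps satisfies $\sigma\mathbb EN_*\le\theta/4+o(1)$. The left side of (III.4) is therefore at most $\kappa^2T+\theta/4+o(1)$, which proves (III.4) for large $N$.

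*Step 4. Time spent on the stripes.* Suppose that step $k$ is regular and that $|\dot\gamma_k(\tau_k)-w_{c_{k-1}}|\ge\delta$. Then $\ell=\ell_{c_{k-1},c_k}$ has norm at most $2/\delta$ and maps $w_{c_{k-1}}-w_{c_k}$ to $1$. By (ii), for $t\in I_k$ the number $\ell(\gamma(t)-(t-t_k)w_{c_k})/\sigma$ lies within $8\kappa/\delta\le\theta/8$ of

$$(\ell(x_k)+\tau_k-t_k)/\sigma\equiv\chi_k\pmod1.$$

Thus the trajectory stays in $E_Y$ throughout $I_k$. Set

$$X_k=|\dot\gamma_k(\tau_k)-\bar V(z_k)|^2\,1\{|\dot\gamma_k(\tau_k)-w_{c_{k-1}}|\ge\delta\}.$$

By (III.6), with errors that tend to zero in $L^1$,

$$\int_J1_{E_Y}|\dot\gamma-\bar V|^2dt\ge\sigma\sum_kX_k-\sigma N_*-o(1),\qquad\frac12\int_J1_Z\,dt=\sigma\sum_k1_Z(z_k)+o(1).$$

Let $\mathbb E_k$ denote expectation given the earlier steps and $\tau_k$. Splitting according to the indicator in $X_k$ gives

$$\operatorname{var}_\eta(z_k)=\mathbb E_k\big\langle\dot\gamma_k(\tau_k)-\bar V(z_k),\ \dot\gamma_k(\tau_k)-w_{c_{k-1}}\big\rangle\le\delta+(\mathbb E_kX_k)^{1/2}.$$

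Hence $\mathbb E_kX_k\ge\delta^21_Z(z_k)$. Finally, $\sigma\sum_k(X_k-\mathbb E_kX_k)$ is a sum of martingale differences with variance at most $N\sigma^2\to0$. This proves (III.5) for large $N$. ∎

The label $Y$ may still be readable from the terminal position. To handle this, we use the forward construction on the first third of an interval and the backward construction on the last third. If either label is largely forgotten across the middle third, we use that label. Otherwise, positions in the middle carry information about both labels, and so reveal more about the pair than either endpoint does.

**Proposition III.3.** *Let $I\subset[0,T]$ be a compact interval with consecutive thirds $J_1,J_2,J_3$. Let $\zeta:[0,T]\times\mathbb R^d\to[0,1]$ be Lipschitz, and let $\varepsilon'>0$. There is a random plan $P'\preceq\eta|_I$ with $\mathbb EK_{P'}\le K_{\eta|_I}$, $\mathbb E|P'|\ge1-\varepsilon'$, and*

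$$\mathbb ED(P')\le D(\eta|_I)-\delta^3m(Z\cap\{t\in J_2\})+2\int_{\{t\in I\}}|1_Z-\zeta|\,dm+4\operatorname{Lip}(\zeta)|I|^2+\varepsilon'.$$

*Proof.* Write $J_i=[t_{i-1},t_i]$, and let $\varepsilon\in(0,1)$ be small.

*Step 1. Three pieces.* Since $L^2(J_2;\mathbb R^d)$ is separable, there are a Borel function $H(\omega)\in\{1,\dots,n\}$ and fields $W_1(t),\dots,W_n(t)$ with

$$\int\!\!\int_{J_2}|\dot\gamma(t)-W_{H(\omega)}(t)|^2dt\,d\eta\le\varepsilon.\tag{III.7}$$

Choose an integer $\Lambda$ with $2^\Lambda\ge8n\varepsilon^{-4}$, and put $\theta=2^{-\Lambda}\varepsilon^2$. Apply Lemma III.2 on $J_1$ to obtain $Y,E_y,V_y$. Apply its terminal version on $J_3$ to obtain $Y',E'_{y'},V'_{y'}$. Let $\alpha_y>0$ and $\beta_{y'}>0$ be the probabilities of the values of $Y$ and $Y'$.

On $J_2$, run the following jump process $\omega_t$. Start it with law $\eta$. At the times of a Poisson process of rate $\lambda$, redraw it from $\eta$ conditioned on the current position and on $H$. Follow $\omega_t$ at time $t$. Each $\omega_t$ has law $\eta$, and $H$ stays constant.

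Join the pieces so that the first, with its label, is independent of the rest given $\gamma(t_1)$. Likewise, make the third, with its label, independent of the rest given $\gamma(t_2)$. The result has the occupation measure and time marginals of $\eta|_I$.

*Step 2. Information in the middle.* For $t\in J_2$, define

$$a_y(t,x,c)=\frac{\mathbb P(Y=y\mid\gamma(t)=x,H=c)}{\alpha_y},\qquad b_{y'}(t,x,c)=\frac{\mathbb P(Y'=y'\mid\gamma(t)=x,H=c)}{\beta_{y'}}.$$

Choose Borel versions with $\sum\alpha_ya_y=\sum\beta_{y'}b_{y'}=1$ everywhere. Abbreviate $a_y(t)=a_y(t,\gamma(t),H)$, and similarly for $b$. Put $A=a_Y(t_2)$ and $B=b_{Y'}(t_1)$. We claim that, for large $\lambda$,

$$\int_{J_2}\big[\mathbb P(a_Y(t)<\varepsilon A)+\mathbb P(b_{Y'}(t)<\varepsilon B)\big]dt\le4\varepsilon|J_2|.\tag{III.8}$$

Let $\Pi_t$ be conditional expectation in $L^2(\eta)$ given $(\gamma(t),H)$, and let $F^y_t(\omega)=\mathbb P(Y=y\mid\omega_t=\omega)$. The forward equation of the jump process is $\partial_tF^y_t=\lambda(\Pi_tF^y_t-F^y_t)$. Therefore

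$$\frac d{dt}\|F_t^y\|^2=-2\lambda\|F_t^y-\Pi_tF_t^y\|^2,\qquad\int_{J_2}\|F_t^y-\Pi_tF_t^y\|^2dt\le\frac1{2\lambda}.$$

Given $\omega_t$, the label $Y$ is independent of $\omega_{t_2}$. Also, $(\Pi_tF_t^y)(\omega_t)=\alpha_ya_y(t)$. Consequently,

$$\mathbb P(a_Y(t)<\varepsilon A)=\sum_y\mathbb E\big[F_t^y(\omega_t)1\{a_y(t)<\varepsilon a_y(t_2)\}\big]\le\varepsilon+\sum_y\|F_t^y-\Pi_tF_t^y\|.$$

The number of labels does not depend on $\lambda$, so the time integral of the last sum tends to zero as $\lambda\to\infty$. The backward equation gives the same estimate for $Y'$. We fix $\lambda$ so that (III.8) holds.

*Step 3. The combined label.* Define $O$ according to three cases.

1. If $A<2^\Lambda$, let $O=(1,Y)$. For $o=(1,y)$, take $p_o=2^\Lambda\alpha_y/\varepsilon$, $E_o=E_y$ and $V_o=V_y$.

2. If $A,B\ge2^\Lambda$, let $O=(2,Y,Y',H,\lfloor\log_2A\rfloor,\lfloor\log_2B\rfloor)$. For $o=(2,y,y',c,i,j)$, take $V_o=W_c$, $p_o=2^{i+j+1-\Lambda}\alpha_y\beta_{y'}/\varepsilon$ and
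$$E_o=\{(t,x):t_1<t<t_2,\ a_y(t,x,c)\ge\varepsilon2^i,\ b_{y'}(t,x,c)\ge\varepsilon2^j\}.$$

3. If $B<2^\Lambda\le A$, let $O=(3,Y')$. For $o=(3,y')$, take $p_o=2^\Lambda\beta_{y'}/\varepsilon$, $E_o=E'_{y'}$ and $V_o=V'_{y'}$.

There are finitely many values, since $A$ and $B$ are bounded.

We check (III.1) at $t_3$. Given $H$ and the entire third piece with its label, the probability that $Y=y$ is $\alpha_ya_y(t_2)$. Moreover, $Y'$ is independent of $\gamma(t_3)$. Thus $\mathbb P(O=o\mid\gamma(t_3))$ is bounded in the three cases by

$$2^\Lambda\alpha_y,\qquad2^{i+1}\alpha_y\beta_{y'},\qquad\beta_{y'}.$$

At $t_0$, the symmetric argument gives the bounds $\alpha_y$, $2^{j+1}\alpha_y\beta_{y'}$ and $2^\Lambda\beta_{y'}$. All six bounds are at most $\varepsilon p_o$, because $i,j\ge\Lambda$.

On $J_1$ and $J_3$, (III.2) follows from (III.3) and $2^\Lambda\theta/\varepsilon=\varepsilon$. On $J_2$, summing the geometric series in $i$ and $j$ gives

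$$\sum_op_o1_{E_o}\le\frac{2^{1-\Lambda}}\varepsilon\sum_{c,y,y'}\alpha_y\beta_{y'}\frac{2a_y}\varepsilon\frac{2b_{y'}}\varepsilon=\frac{8n}{2^\Lambda\varepsilon^3}\le\varepsilon.$$

*Step 4. The decrease of the defect.* Put

$$G_1=\int_{J_1}1_{E_Y}|\dot\gamma-\bar V|^2dt,\quad G_2=\int_{J_2}|\dot\gamma-\bar V|^2dt,\quad G_3=\int_{J_3}1_{E'_{Y'}}|\dot\gamma-\bar V|^2dt.$$

In case 2, the trajectory lies in $E_O$ throughout $(t_1,t_2)$, except at the times counted in (III.8). Lemma III.1, with (III.4), (III.7) and (III.8), therefore gives

$$\mathbb ED(P')\le D(\eta|_I)-\mathbb E\min(G_1,G_2,G_3)+3\varepsilon+5\varepsilon T.\tag{III.9}$$

Let $\zeta_0=\zeta(t_0,\gamma(t_0))$ and $R_0=\int_I|1_Z-\zeta_0|\,dt$. Then

$$\mathbb ER_0\le\int_{\{t\in I\}}|1_Z-\zeta|\,dm+2\operatorname{Lip}(\zeta)|I|^2.$$

By (III.5), both $G_1$ and $G_3$ are at least $\frac12\delta^2\zeta_0|J_2|-R_0-R$, where $R\ge0$ and $\mathbb ER\le2\theta$. Since $G_2\le|J_2|$,

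$$\min(G_1,G_2,G_3)\ge\frac{\delta^2}2\zeta_0G_2-R_0-R\ge\frac{\delta^2}2\int_{J_2}1_Z|\dot\gamma-\bar V|^2dt-2R_0-R.$$

The last integral has expectation at least $2\delta\,m(Z\cap\{t\in J_2\})$. Substitute this in (III.9) and take $\varepsilon$ small. ∎

We now apply this result on many short intervals. The decrease of the defect then remains fixed while the loss of mass tends to zero.

**Proposition III.4.** *For every plan $\eta$, $\delta\in(0,1)$ and $\varepsilon>0$, there is a random plan $\eta'\preceq\eta$ with $\mathbb EK_{\eta'}\le K_\eta$, $\mathbb E|\eta'|\ge|\eta|-\varepsilon$, and*

$$\mathbb ED(\eta')\le D(\eta)-\tfrac13\delta^3\,m_\eta(\operatorname{var}_\eta\ge2\delta)+\varepsilon.$$

*Proof.* By homogeneity, assume $|\eta|=1$. Choose a Lipschitz $\zeta$ with values in $[0,1]$ and $\int|1_Z-\zeta|\,dm\le\varepsilon/8$. Divide $[0,T]$ into $M$ equal intervals $[t_k,t_{k+1}]$. On each, obtain $P'_k$ from Proposition III.3 with $\varepsilon'=\varepsilon/(4M)$.

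Write $P'_k=\int P'_k(\cdot\mid x)\,d\eta_{t_k}(x)$, using kernels of mass at most one. Concatenate these kernels, starting from $\eta_0$, and let $\eta'$ consist of the trajectories that survive to time $T$. Inductively, the distribution surviving to time $t_k$ is at most $\eta_{t_k}$. Hence $\eta'\preceq\eta$, $K_{\eta'}\le\sum_kK_{P'_k}$, and $1-|\eta'|\le\sum_k(1-|P'_k|)$.

Now sum the defect bounds. As $M\to\infty$, the terms containing $\operatorname{Lip}(\zeta)$ have sum tending to zero. The part of $m(Z)$ lying in the middle thirds tends to $m(Z)/3$, because $m|_Z$ has an absolutely continuous time marginal. Any sufficiently large $M$ gives the result. ∎

**Proposition III.5.** *For every plan $\eta$, running cost $L$ and $\varepsilon>0$, there is a plan $\eta'\preceq\eta$ such that*

$$|\eta'|\ge|\eta|-\varepsilon,\qquad\int L\,dK_{\eta'}\le\int L\,dK_\eta+\varepsilon,\qquad D(\eta')\le\varepsilon.$$

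*Proof.* Put $S=\int L\,dK_\eta+\varepsilon$. On plans $\eta'\preceq\eta$, consider

$$\Phi(\eta')=\int L\,dK_{\eta'}+\frac\varepsilon TD(\eta')+\frac S\varepsilon(|\eta|-|\eta'|).$$

Take a minimizing sequence $\eta^{(k)}$ with $\Phi(\eta^{(k)})\le\Phi(\eta)\le S$. Each member satisfies the first two inequalities. Apply Proposition III.4 to $\eta^{(k)}$, take the expectation of $\Phi$, and let the error tend to zero. This gives

$$\frac{\varepsilon\delta^3}{3T}\,m_{\eta^{(k)}}(\operatorname{var}_{\eta^{(k)}}\ge2\delta)\le\Phi(\eta^{(k)})-\inf\Phi\longrightarrow0.$$

Thus $\limsup_kD(\eta^{(k)})\le2\delta T$ for every $\delta\in(0,1)$, and the third inequality holds for large $k$. ∎

A weak limit of plans with small defect can have large defect. To prevent this, we add the error of each approximate feedback to the running cost before constructing the next one.

**Theorem III.6.** *Let $U$ be compact, let $f$ be bounded and continuous, and let $\mu_0,\mu_T$ be probability measures on $\mathbb R^d$. Fix a running cost $L$ and $\varepsilon\in(0,1)$.*

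*(a) Suppose that a plan $\eta$ has $\eta_0=\mu_0$ and $\eta_T=\mu_T$. Then there are measures $\nu_0\le\mu_0$ and $\nu_T\le\mu_T$ of mass at least $1-\varepsilon$, and a Borel $U$-valued feedback that steers $\nu_0$ to $\nu_T$ with cost at most $\int L\,dK_\eta+\varepsilon$.*

*(b) Suppose that $\mu_0\otimes\mu_T$-almost every pair is reachable. Then such plans $\eta$ exist, and for each of them the conclusion holds with $\nu_0=\mu_0$ and $\nu_T=\mu_T$.*

*Proof.* In case (b), a plan exists by measurable selection. In both cases, put $S=\int L\,dK_\eta+\varepsilon$. We construct plans $\eta^{(k)}\preceq\eta$ and continuous fields $V_k$ such that

$$|\eta^{(k)}|>1-\varepsilon,\qquad\int L_k\,dK_{\eta^{(k)}}<S,\qquad L_k:=L+\sum_{i=1}^k|f-V_i|^2.\tag{III.10}$$

In case (b), we also require $|\eta^{(k)}|=1$.

Start with $\eta^{(0)}=\eta$. Apply Proposition III.5 to $\eta^{(k)}$ and $L_k$, with a small tolerance $e$, to obtain $\eta'$. In case (a), let $\eta^{(k+1)}=\eta'$. In case (b), do the same if $|\eta'|=1$. Otherwise, add to $\eta'$ a plan with endpoint law

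$$\frac{(\mu_0-\eta'_0)\otimes(\mu_T-\eta'_T)}{1-|\eta'|}.$$

Such a plan exists because this measure is absolutely continuous with respect to $\mu_0\otimes\mu_T$. The addition restores both marginals. It increases the defect by at most $Te$ and the $L_k$-cost by at most $Te\|L_k\|_\infty$.

Choose a continuous field $V_{k+1}$ close to the mean velocity of $\eta^{(k+1)}$ in $L^2(m_{\eta^{(k+1)}})$. If $e$ and this approximation error are small enough, then (III.10) holds for $k+1$.

The occupation measures and endpoint marginals are tight, since $\eta^{(k)}_0\le\mu_0$, $f$ is bounded and $U$ is compact. Along a subsequence, they converge narrowly to $K$, $\nu_0$ and $\nu_T$. The limits $\nu_0,\nu_T$ have the required mass and domination properties, and

$$\int(\partial_t\varphi+\nabla\varphi\cdot f)\,dK=\int\varphi(T,\cdot)\,d\nu_T-\int\varphi(0,\cdot)\,d\nu_0\tag{III.11}$$

for all test functions $\varphi$.

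Since $L_j\le L_k$ for $j\le k$, we have $\int L_j\,dK\le S$ for every $j$. It follows that $\int L\,dK\le S$, and that $\sum_i|f-V_i|^2<\infty$ holds $K$-almost everywhere. Set $V(z)=\lim_iV_i(z)$ where the limit exists, and $V(z)=0$ elsewhere. Then $f(x,v)=V(t,x)$ for $K$-almost every $(t,x,v)$.

Disintegrate $K=K^z\,m(dz)$. For $m$-almost every $z$, some $v\in U$ satisfies

$$f(x,v)=V(z),\qquad L(z,v)\le\int L(z,\cdot)\,dK^z.$$

Let $u(z)$ be a Borel selection of such a value. The time marginal of $m$ is $|\nu_0|\,dt$, so $m=\nu_t\,dt$, and (III.11) becomes (II.2). The curve $(\nu_t)$ has a narrowly continuous version by [1, Lemma 8.1.2]. The cost is at most $S$. ∎

Finally, we identify the optimal cost. Let $c(x,y)$ be the infimum of $\int_0^TL(t,\gamma,v)\,dt$ over trajectories from $x$ to $y$, with $\inf\emptyset=\infty$. Its strict sublevel sets are analytic, so $c$ is universally measurable.

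**Corollary III.7.** *Under the assumptions of Theorem III.6(b), the infimum of the cost over Borel $U$-valued feedbacks steering $\mu_0$ to $\mu_T$, and their curves $(\nu_t)$, equals $\inf_\pi\int c\,d\pi$. Here $\pi$ ranges over couplings of $\mu_0$ and $\mu_T$.*

*Proof.* Superposition turns any feedback solution into a plan with the same marginals and cost. This gives one inequality. Conversely, let $\int c\,d\pi<\infty$. By measurable selection, $\pi$ is the endpoint law of a plan with cost at most $\int c\,d\pi+\varepsilon$. Apply Theorem III.6(b) to this plan and let $\varepsilon\to0$. ∎

## IV. A COUNTEREXAMPLE TO EXACT TRANSPORT

The loss of mass in Theorem III.6(a) cannot be removed.

**Theorem IV.1.** *There are bounded smooth vector fields $g_0,g_1$ on $\mathbb R^4$ and probability measures $\mu_0,\mu_T$, each uniform on a compact set of positive volume, with the following property. For $f=g_0+vg_1$, $U=\{-1,1\}$ and $T=4$, a plan using only constant controls joins $\mu_0$ to $\mu_T$, but no Borel $U$-valued feedback steers $\mu_0$ to $\mu_T$.*

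We build two crossing streams that cannot be rerouted. The mechanism comes from Kun's measurable graphs without nonzero integrable circulations [12]. There, each stage of an inverse limit turns prescribed edge functions into gradients, while losing only a small part of the graph. We realize this mechanism with two smooth vector fields.

### A. Two Families of Curves

Let $C\subset(0,1)$ be a Cantor set of positive measure. Fix a countable family $\Theta$ of smooth nondecreasing functions that go from $0$ to $1$. We require each derivative to be compactly supported in one component of $\mathbb R\setminus C$, and the derivatives to span a dense subspace of $C_0(\mathbb R\setminus C)$.

Integers $M_k\ge2^k$ will be chosen below. Put

$$\varepsilon_0=1,\qquad\varepsilon_k=\frac{(1-2^{-k})\varepsilon_{k-1}}{M_k+1}.$$

Curves are indexed by $\xi=(r,s_1,s_2,\dots)$, where $r\in C$ and $s_k\in\{0,\dots,M_k-1\}$. A *cylinder* restricts $r$ to a relatively clopen subset of $C$ and prescribes a finite initial string of digits. We allow any string of nonnegative integers, so a cylinder may be empty. List all triples consisting of an index in $\{1,2\}$, a member of $\Theta$ and a cylinder as $(i_k,\theta_k,\Gamma_k)$, arranging that $\Gamma_k$ prescribes fewer than $k$ digits.

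For $i=1,2$, define

$$d_{ik}(a,\xi)=s_k+1_{\{i=i_k\}}\theta_k(a)1_{\Gamma_k}(\xi),\qquad h_i(a,\xi)=\sum_{k\ge1}\varepsilon_kd_{ik}(a,\xi).$$

Write $h_i^k$ for the partial sums. Since $0\le d_{ik}\le M_k$,

$$0\le h_i-h_i^{k-1}\le(1-2^{-k})\varepsilon_{k-1}.\tag{IV.1}$$

For fixed $(a,r)$, the intervals $[h_i^k,h_i^k+\varepsilon_k)$ belonging to different strings $(s_1,\dots,s_k)$ are disjoint. Indeed, each lies in its parent interval, and intervals with the same parent are spaced by $\varepsilon_k$.

Let $p_i(a,\xi)\in\mathbb R^3$ have coordinates $x_i=a$, $x_{3-i}=r$ and $x_3=h_i(a,\xi)$. For $a\in[-3,3]$, this map is continuous and injective. It is therefore a homeomorphism onto a compact set $\Sigma_i$.

If the digits are independent and uniform, then for fixed $(a,r)$ the height $h_i$ is uniformly distributed on a set of length

$$\prod_k(1-2^{-k})\frac{M_k}{M_k+1}>0.$$

Above $C\times C$, every $\theta_k$ equals $0$ or $1$. Solving successively for the digits $s_k$ shows that both families contain every height $\sum_k\varepsilon_kd_k$ with integers $1\le d_k\le M_k-1$. These heights form a set of length $\prod_k(1-2^{-k})(M_k-1)/(M_k+1)>0$. Thus

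$$\Sigma_1\cap\Sigma_2\text{ has positive volume.}\tag{IV.2}$$

### B. The Control System

Suppose that $M_1,\dots,M_{k-1}$ have been chosen, and let $i=i_k$. Partition $C$ into finitely many clopen sets $C'$, so that $\Gamma_1,\dots,\Gamma_k$ depend on $r$ only through this partition. Choose $\chi_{C'}\in C_c^\infty(\mathbb R)$ equal to $1_{C'}$ on $C$. Choose a smooth $\kappa_k$ that equals one on $[0,1-2^{-k}]$ and vanishes outside $(-2^{-k},1)$. Define

$$e_k(x)=\sum\chi_{C'}(x_{3-i})\,\kappa_k\!\left(\frac{x_3-h_i^{k-1}(x_i,C',s_1,\dots,s_{k-1})}{\varepsilon_{k-1}}\right),$$

where the sum is over the tuples $(C',s_1,\dots,s_{k-1})$ that lie in $\Gamma_k$.

By (IV.1) and disjointness, $e_k(p_i(a,\xi))=1_{\Gamma_k}(\xi)$, whatever the later choices are. Now choose $M_k$ so large that $\varepsilon_k\|\theta_k'(x_i)e_k\|_{C^k}\le2^{-k}$. The vector fields

$$X_i=\partial_i+\Big(\sum_{k:\,i_k=i}\varepsilon_k\theta_k'(x_i)e_k\Big)\partial_3$$

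are then bounded and smooth, and each curve $a\mapsto p_i(a,\xi)$ is an integral curve of $X_i$.

Choose a bounded smooth $\psi_i\ge0$ on $\mathbb R^3$ whose zero set is $\Sigma_i$. On $\mathbb R^4$, put

$$f_i=X_i+\psi_i\partial_4,\qquad g_0=\tfrac12(f_1+f_2),\qquad g_1=\tfrac12(f_1-f_2).$$

Draw $i\in\{1,2\}$, $r\in C$, the digits $s_k$, $b\in[-2,-1]$ and $x_4\in[0,1]$ independently and uniformly. The curves

$$t\mapsto\big(p_i(b+t-r,\xi),\,x_4\big),\qquad0\le t\le4,$$

define a plan with constant controls. Let $\mu_0,\mu_T$ be its endpoint marginals. The two families are disjoint at $t=0$ and at $t=4$, so both marginals are uniform on compact sets of positive volume.

Let $n_i$ be the space-time occupation measure of family $i$. In the coordinates $(x_1,x_2,x_3,b,x_4)$, where $b=x_1+x_2-t$, both $n_1$ and $n_2$ have positive constant density on $(\Sigma_1\cap\Sigma_2)\times[-2,-1]\times[0,1]$. By (IV.2), they are not mutually singular.

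### C. Nonexistence of a Feedback

*Proof of Theorem IV.1.* Suppose that a feedback steers $\mu_0$ to $\mu_T$ along $(\nu_t)$. Let $m_i$ be the restriction of $\nu_t\,dt$ to the set where it selects $f_i$. Then $m_1$ and $m_2$ are mutually singular. We obtain a contradiction by proving that $m_i=n_i$.

By superposition, these measures have compact support, so every smooth test function is allowed. Testing with $x_4$ gives $\sum_i\int\psi_i\,dm_i=0$. Hence $m_i$ is concentrated over $\Sigma_i$.

Fix a smooth function $\chi(x_1+x_2-t,x_4)$. Over $\Sigma_i$, it is annihilated by $\partial_t+f_i$. Let $\Delta_i$ be the projection of the signed measure $\chi(m_i-n_i)$ to $\mathbb R^3$. It is carried by $\Sigma_i$. Testing with $\chi\varphi$ gives

$$\int X_1\varphi\,d\Delta_1+\int X_2\varphi\,d\Delta_2=0\qquad\text{for all }\varphi\in C^\infty(\mathbb R^3).\tag{IV.3}$$

Since $\chi$ is arbitrary, it suffices to show that $\Delta_1=\Delta_2=0$.

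Define $\varphi_k=d_{ik}$ on $\Sigma_i$. On $\Sigma_1\cap\Sigma_2$, both definitions give the $k$th digit of an expansion $x_3=\sum_j\varepsilon_jd_j$ with integers $0\le d_j\le M_j$. This expansion is unique, because $\sum_{j>k}\varepsilon_jM_j<\varepsilon_k$. Thus $\varphi_k$ is well defined.

Near a point of the intersection, $\varphi_k$ is constant. Near any other point of $\Sigma_i$, it is a smooth function of $x_i$. A partition of unity therefore extends $\varphi_k$ from $\Sigma_1\cup\Sigma_2$ to a smooth function on $\mathbb R^3$. Differentiating along the curves gives $X_i\varphi_k=\partial_ad_{ik}$ on $\Sigma_i$, so (IV.3) becomes

$$\int\theta_k'(x_{i_k})\,1_{\Gamma_k}\,d\Delta_{i_k}=0.$$

Every triple occurs in our list. Hence $\Delta_i$ vanishes on $\{x_i\notin C\}$.

Finally, take $\varphi=g(x_i)\Psi$ in (IV.3), with $g\in C_c^\infty(\mathbb R)$ and $\Psi$ smooth. Since $X_ix_i=1$ and $X_{3-i}x_i=0$, we obtain

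$$\Big|\int g'(x_i)\Psi\,d\Delta_i\Big|\le c_\Psi\|g\|_\infty.$$

The $x_i$-marginal of $\Psi\Delta_i$ therefore has a density of bounded variation. This density vanishes on the dense open set $\mathbb R\setminus C$, and it has a version that is continuous outside a countable set. So it vanishes almost everywhere. Thus $\int\Psi\,d\Delta_i=0$ for every $\Psi$, and $\Delta_i=0$. ∎

## V. CONCLUSION

For bounded continuous dynamics and a compact control set, an open-loop transport can be replaced by a deterministic feedback with arbitrarily small loss of mass and increase of cost. When almost every pair of initial and terminal points is reachable, no mass needs to be lost, and the Benamou-Brenier formula holds for bounded continuous running costs without convexity. With only a reachable coupling, exact feedback transport can fail for smooth systems.

We have not addressed uniqueness of the closed-loop solution or unbounded controls. It would also be useful to find a condition, between the two reachability hypotheses, that characterizes exact feedback transport.
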